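# Decoupling Coverage from Metric Entropy in Offline KL-Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For offline KL-regularized contextual bandits with a general reward class, the best published sample complexity under single-policy coverage is $\tilde O(\eta D^2_{\pi^*}\epsilon^{-1}\log\mathcal N)$, a coverage coefficient times a metric entropy (Zhao et al., 2026). We replace this product by a sum. Given the context distribution,
$$O\big(\eta D^2_{\pi^*}\epsilon^{-1}+\kappa_{\pi^*}\min\{\eta\epsilon^{-1},\epsilon^{-2}\}\log(\mathcal M/\delta)\big)$$
samples suffice. Here $\kappa_{\pi^*}\le\min\{C^{\pi^*},D^2_{\pi^*}\}$ is a transfer coefficient, and $\mathcal M\le\mathcal N$ is the number of *convex* sets needed to cover the class. For linear and all other convex classes, the entropy disappears. A lower bound matches this rate up to an absolute constant in all parameters, including $\delta$. When the context distribution is unknown, we show that the entropy factor can be paid in unlabeled contexts instead of rewards, and that this cost is necessary up to logarithms.

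## 1 Introduction

The objective $J(\pi)=\mathbb E_\pi[r]-\eta^{-1}\mathsf{KL}(\pi\|\pi^{\rm ref})$ underlies maximum-entropy RL and the fine-tuning of language models. Its curvature allows an $\epsilon^{-1}$ sample complexity. Zhao et al. (2026) obtained this rate under single-policy concentrability: their algorithm KL-PCB needs $\tilde O(\eta D^2_{\pi^*}\epsilon^{-1}\log\mathcal N)$ samples. Their lower bound involves the density ratio $C^{\pi^*}$ instead of $D^2_{\pi^*}$, and they left the mismatch open.

The factor $\log\mathcal N$ pays for a confidence band that holds at all context-action pairs at once. For a linear class, it multiplies the coverage coefficient by the dimension. Ji et al. (2026) avoid this loss for tabular problems through a union bound over pairs, which is unavailable when there are arbitrarily many contexts and actions. This raises the question:

*When must coverage be multiplied by the complexity of the reward class?*

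We find that, given the context distribution, only the non-convexity of the class has to be paid for, and it multiplies a weaker coverage coefficient.

**Table 1.** Sample complexity for $\epsilon\le1/\eta$. The first two rows omit logarithmic factors. The last two omit only absolute constants.

| | Class | Upper bound | Lower bound |
|---|---|---|---|
| Zhao et al. (2026) | general | $\eta\epsilon^{-1}D^2_{\pi^*}\log\mathcal N$ | $\eta\epsilon^{-1}C^{\pi^*}\log\mathcal N$ |
| Ji et al. (2026) | tabular | $\eta\epsilon^{-1}SAC^{\pi^*}$ | matching |
| This work | general | $\eta\epsilon^{-1}(D^2_{\pi^*}+\kappa_{\pi^*}\log(\mathcal M/\delta))$ | matching |
| This work | convex | $\eta\epsilon^{-1}(D^2_{\pi^*}+\kappa_{\pi^*}\log(1/\delta))$ | matching |

### 1.1 Contributions

- We prove the additive bound for every reward class and all $\eta,\epsilon>0$, with no burn-in (Theorem 2.4). We also prove a matching lower bound (Theorem 2.6).
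- The main technique is to compare two policies through random $k$-point approximations of them. The cost of making these comparisons uniform is a KL divergence to $\pi^*$, which the sub-optimality absorbs.
- For an unknown context distribution, we give a second algorithm whose entropy term decays with the number of unlabeled contexts (Theorem 3.1). That term is necessary even for convex classes (Theorem 3.3).

### 1.2 Key Related Work

**Offline learning with KL regularization.** Xiong et al. (2024) proved an $\epsilon^{-2}$ rate under single-policy coverage, and Zhao et al. (2025) an $\epsilon^{-1}$ rate under all-policy coverage. The result we improve is that of Zhao et al. (2026). Tabular bandits were settled up to logarithms by Ji et al. (2026). Liu (2026) treats tabular MDPs under an extension of $D^2_{\pi^*}$. Our inequality (9) appears there for errors of one sign. The coefficient $\kappa_\pi$ is a bandit version of the one in Xie et al. (2021).

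**Statistical tools.** Affine estimators of linear functionals on convex sets are due to Donoho (1994) and Juditsky and Nemirovski (2009). Unions of convex sets were treated by Cai and Low (2004) and Juditsky and Nemirovski (2018). Lemma 2.3 adapts the last construction to random-design regression.

We combine it with Maurey's sampling argument, PAC-Bayes bounds for product measures (Langford et al., 2001), and tournaments (Birgé, 2006). Our rate has the "trace plus operator norm" form known from mean estimation (Lugosi and Mendelson, 2019). Theorem 3.3 uses moment matching (Wu and Yang, 2016), as Zeng et al. (2024) do for causal inference with many discrete covariates.

**Notation.** Contexts $\mathcal S$ and actions $\mathcal A$ are countable, and $x=(s,a)$. For a finite signed measure $\ell$ we write $\ell[g]=\sum_x\ell(x)g(x)$, and $\delta_x$ is a point mass. A policy $\pi$ is identified with its joint law $\rho\times\pi$, so KL divergences between policies are averaged over contexts. The symbols $\lesssim,\gtrsim,O$ hide absolute constants.

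## 2 KL-regularized Contextual Bandits

### 2.1 Problem Setup

The data are i.i.d. pairs $(x_l,r_l)$ with $x_l\sim\nu:=\rho\times\pi^{\rm ref}$ and $r_l=g^*(x_l)+\varepsilon_l$. Given $x_l$, the noise is centered and 1-sub-Gaussian. The mean reward $g^*$ belongs to a known class $\mathcal G$ of $[0,1]$-valued functions. We write $\|\cdot\|$ for the norm of $L_2(\nu)$.

The objective $J(\pi)=\pi[g^*]-\eta^{-1}\mathsf{KL}(\pi\|\pi^{\rm ref})$ is maximized by $\pi^*(a|s)\propto\pi^{\rm ref}(a|s)e^{\eta g^*(s,a)}$. Substituting this formula gives
$$\mathrm{SubOpt}(\pi):=J(\pi^*)-J(\pi)=\eta^{-1}\mathsf{KL}(\pi\|\pi^*).\tag{1}$$
A policy is $\epsilon$-optimal if this is at most $\epsilon$.

In this section $\rho$ is known. The bonus of KL-PCB also depends on $\rho$, through the norm $\|\cdot\|$. Section 3 treats unknown $\rho$.

**Definition 2.1 (Concentrability).** For $\mathcal F\subseteq\mathcal G$, with $0/0=0$, let
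$$\|\ell\|_{\mathcal F}=\sup_{g,h\in\mathcal F}\frac{|\ell[g-h]|}{\|g-h\|},\qquad D^2_\pi(\mathcal F)=\mathbb E_{x\sim\pi}\|\delta_x\|_{\mathcal F}^2,\qquad \kappa_\pi=\sup_{g,h\in\mathcal G}\frac{\pi[(g-h)^2]}{\|g-h\|^2}.$$

The coefficients of Zhao et al. (2026) are $D^2_{\pi^*}=D^2_{\pi^*}(\mathcal G)$ and $C^{\pi^*}=\sup\pi^*/\pi^{\rm ref}$. Moving the supremum inside the expectation gives $\kappa_{\pi^*}\le D^2_{\pi^*}$. A change of measure gives $\kappa_{\pi^*}\le C^{\pi^*}$.

**Definition 2.2 (Convex cover).** Nonempty convex sets $\mathcal G_1,\dots,\mathcal G_M\subseteq\mathcal G$ form a convex $\gamma$-cover if every $g\in\mathcal G$ is within $\gamma$, in sup norm, of a member of their union. The least such $M$ is $\mathcal M(\gamma)$.

Singletons are convex, so $\mathcal M(\gamma)$ is at most the usual covering number $\mathcal N(\gamma)$. For a convex class, $\mathcal M(\gamma)=1$.

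We take $\mathcal G$ and each $\mathcal G_i$ to be closed under pointwise limits, hence compact. Passing to closures increases none of the quantities above. Throughout, we fix a convex $n^{-1/2}$-cover of size $M$ and set
$$L=\log(12M^3/\delta).$$
For the analysis, fix $i^*$ and $g^\circ\in\mathcal G_{i^*}$ with $\|g^\circ-g^*\|_\infty\le n^{-1/2}$.

### 2.2 Algorithm

**Estimating one functional.** Fix a finite signed measure $\ell$, a number $\lambda>0$, a set $I\subseteq[M]$ and $n$ samples. Let $\mu$ be a probability measure, with $\mu=\nu$ in this section. For $i,j\in I$, let $(g_+,g_-)$ maximize
$$\Psi(g,h)=\lambda\ell[g-h]-\tfrac n{16}\|g-h\|_\mu^2$$
over $\mathcal G_i\times\mathcal G_j$. With $w=g_+-g_-$ and $\bar g=(g_++g_-)/2$, define
$$\hat\ell_{ij}=\ell[\bar g]+\frac1{8\lambda}\sum_{l=1}^nw(x_l)\big(r_l-\bar g(x_l)\big),\qquad \mathsf{Est}_I(\ell,\lambda)=\max_{i\in I}\min_{j\in I}\hat\ell_{ij}.$$

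**Lemma 2.3.** Suppose $i^*\in I$, and $\mathbb E\prod_{l\le n}F(x_l)\le\mu[F]^n$ for all bounded $F\ge0$. Let $\mathcal F=\bigcup_{i\in I}\mathcal G_i$ and $V=\sup_{\mathcal F\times\mathcal F}\Psi$. Then
$$\mathbb E\exp\big(\lambda|\mathsf{Est}_I(\ell,\lambda)-\ell[g^\circ]|\big)\le2|I|e^{1+V/2}.$$
If $\mu=\nu$, the product condition holds and $V\le4\lambda^2\|\ell\|^2_{\mathcal F}/n$.

**Tournaments.** Suppose we have estimates $\hat A(\pi,\pi')$ of $(\pi-\pi')[g^*]$ on a set $\mathcal P$ of policies. Put
$$\hat\Delta(\pi,\pi')=\hat A(\pi,\pi')-\eta^{-1}\mathsf{KL}(\pi\|\pi^{\rm ref})+\eta^{-1}\mathsf{KL}(\pi'\|\pi^{\rm ref}).$$
A *winner* is a policy $\pi'\in\mathcal P$ that minimizes $\sup_{\pi\in\mathcal P}\hat\Delta(\pi,\pi')$ to within $\epsilon/20$.

**Algorithm 1 (Two-round tournament).** The input is $\epsilon$, $\delta$ and two batches of $n$ samples.

1. Set $\lambda_0=100L/\epsilon$, $k=\lceil\lambda_0/(8\eta)\rceil$, $\lambda_1=8\eta k$, and
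$$\bar D^2=10^{-5}n\epsilon/\eta,\qquad\bar\kappa=10^{-5}n\max\{\epsilon/\eta,\epsilon^2\}/L.$$
2. Let $\Pi_i=\{\pi:\mathsf{KL}(\pi\|\pi^{\rm ref})<\infty,\ D^2_\pi(\mathcal G_i)\le\bar D^2,\ \kappa_\pi\le\bar\kappa\}$.
3. For $z\in(\mathcal S\times\mathcal A)^{2k}$, let $\ell_z=k^{-1}\sum_{j\le k}(\delta_{z_j}-\delta_{z_{k+j}})$. Using the first batch, choose a winner $\pi_i$ of each nonempty $\Pi_i$ with
$$\hat A(\pi,\pi')=\mathbb E_{z\sim\pi^{\otimes k}\otimes\pi'^{\otimes k}}\,\mathsf{Est}_{\{i\}}(\ell_z,\lambda_1).$$
4. Using the second batch, output a winner among the $\pi_i$ with $\hat A(\pi,\pi')=\mathsf{Est}_{[M]}(\pi-\pi',\lambda_0)$. If there is no candidate, output $\pi^{\rm ref}$.

The algorithm knows neither $i^*$ nor the coverage coefficients of $\pi^*$.

### 2.3 Theoretical Results

**Theorem 2.4.** Let $\eta,\epsilon>0$ and $\delta\in(0,1)$. If
$$n\ge10^5\max\Big\{\frac{\eta D^2_{\pi^*}(\mathcal G_{i^*})}{\epsilon},\ \kappa_{\pi^*}\min\Big\{\frac\eta\epsilon,\frac1{\epsilon^2}\Big\}\log\frac{12M^3}\delta\Big\},$$
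then the output of Algorithm 1 is $\epsilon$-optimal with probability at least $1-\delta$.

**Remark 2.5.** We have $D^2_{\pi^*}(\mathcal G_{i^*})\le D^2_{\pi^*}$ and $\kappa_{\pi^*}\le D^2_{\pi^*}$, and we can take $M=\mathcal M\le\mathcal N$. So the theorem implies the bound of Zhao et al. (2026), whose proof uses a finer net than ours. Three cases show the gain.

- For a convex class, $O(\eta\epsilon^{-1}(D^2_{\pi^*}+\kappa_{\pi^*}\log(2/\delta)))$ samples suffice, even if $\mathcal N=\infty$. For a $d$-dimensional linear class this saves a factor $d$.
- For a union of $M$ such linear classes, as in feature selection, $D^2_{\pi^*}(d+\log M)$ becomes $D^2_{\pi^*}(\mathcal G_{i^*})+\kappa_{\pi^*}\log M$.
- For a cover by singletons the first term vanishes. Since $\kappa_{\pi^*}\le C^{\pi^*}$, the second term meets the lower bound of Zhao et al. (2026).

**Theorem 2.6.** Let $10\le\kappa\le\min\{D^2,e^{\eta/2}\}$, $M\ge1$, $\epsilon\le1/800$ and $\delta\le1/10$. Consider the instances with standard Gaussian noise in which $\mathcal G$ is a union of at most $M$ convex sets, $D^2_{\pi^*}\le D^2$ and $\kappa_{\pi^*}\le\kappa$. Suppose an algorithm that is given $\rho,\pi^{\rm ref},\mathcal G$ and $n$ samples is $\epsilon$-optimal with probability $1-\delta$ on all of them. Then
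$$n\gtrsim\frac{\eta D^2}\epsilon+\kappa\min\Big\{\frac\eta\epsilon,\frac1{\epsilon^2}\Big\}\log\frac M\delta.$$

**Remark 2.7.** The two theorems determine the minimax sample complexity of this family up to an absolute constant. Some exponential restriction on $\kappa$ is needed, since $\kappa_{\pi^*}\le C^{\pi^*}\le e^\eta$. Unlike the tabular rate, the first term has no $\epsilon^{-2}$ regime: it stays linear in $\eta$ however weak the regularization is.

### 2.4 Proof Overview of Theorem 2.4

Let $R,R'$ be the sub-optimalities of $\pi,\pi'$. Convexity makes $\|\cdot\|_{\mathcal G_{i^*}}$ a Hilbert seminorm. Replacing $\pi-\pi'$ by $\ell_z$ therefore adds only $2\bar D^2/k$ to its expected squared norm. By (1), changing the law of $z$ from $(\pi^*)^{\otimes2k}$ to $\pi^{\otimes k}\otimes\pi'^{\otimes k}$ costs $k\eta(R+R')$ in KL divergence. Uniformly over policies, the comparison error is then at most about
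$$\frac{k\eta(R+R')+L}{\lambda_1}+\frac{2\lambda_1}n\Big(\|\pi-\pi'\|^2_{\mathcal G_{i^*}}+\frac{2\bar D^2}k\Big).$$
With $\lambda_1=8\eta k$, the change of measure costs $(R+R')/8$, and the last term is $O(\eta\bar D^2/n)$ for every $k$. We can thus increase $k$ to gain confidence without multiplying $\bar D^2$ by $L$. The remaining norm is controlled by $\bar\kappa$ and the Hellinger distance. The second round has only $M$ candidates, so a union bound suffices.

## 3 Unknown Context Distributions

### 3.1 Problem Setup

Now $\rho$ is unknown. The learner has $m\ge n$ i.i.d. pairs $x_1,\dots,x_m\sim\nu$ and sees rewards for the first $n$. An extra pair requires only an unlabeled context, since $\pi^{\rm ref}$ is known. The case $m=n$ uses no extra data. Let $\mu$ be the empirical measure of all $m$ pairs.

### 3.2 Algorithm and Main Results

**Algorithm 2 (Soft pessimism).**

1. For each $x$ and $\lambda\ge2\eta$, define
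$$V_x(\lambda)=\sup_{g,h\in\mathcal G}\big\{\lambda(g-h)(x)-\tfrac n{16}\|g-h\|_\mu^2\big\},\qquad\Gamma_x(\lambda)=\frac{2V_x(\lambda)+L}\lambda.$$
2. If all of $\mathcal G$ agrees at $x$, let $\hat g(x)$ be the common value and $\Gamma(x)=0$. Otherwise choose $\lambda_x\ge2\eta$ minimizing $\Gamma_x$ within a factor 2, and set $\Gamma(x)=\Gamma_x(\lambda_x)$. Let $\hat g(x)$ be $\mathsf{Est}_{[M]}(\delta_x,\lambda_x)-\Gamma(x)$ clipped to $[0,1]$.
3. Output $\hat\pi(a|s)\propto\pi^{\rm ref}(a|s)e^{\eta\hat g(s,a)}$.

**Theorem 3.1.** With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim\eta D^2_{\pi^*}\Big(\frac{\log(2M/\delta)}n+\frac{H}m\Big),\qquad H=\log\frac{2\mathcal N(m^{-1/2})}\delta.$$
If $\mathcal G\subseteq\{g_0+\langle\theta,\varphi(\cdot)\rangle:\theta\in\mathbb R^d,\|\theta\|_2\le B\}$ with $\|\varphi(x)\|_2\le1$, the bound also holds with $H=B^2\log(2d/\delta)$. If the algorithm is run with $\mu=\nu$, it holds with $H=0$.

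**Remark 3.2.** With $m=n$, this recovers the guarantee of KL-PCB without access to $\rho$. For linear classes with $B=O(1)$, it also reduces $d$ to $\log d$. With $\mu=\nu$, the algorithm uses $\rho$ only through the distances $\|g-h\|$ that define the KL-PCB bonus, and its bound for convex classes has no entropy term.

**Theorem 3.3.** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $D^2\ge4$, $\eta\ge4\log(D^2d)$ and $\epsilon\le c/(\eta\log d)$. There are a reference policy and a convex class of affine dimension $d$ for which the following holds. Any algorithm that is not given $\rho$, and is $\epsilon$-optimal with probability $0.9$ whenever $D^2_{\pi^*}\le D^2$, needs
$$m\gtrsim\frac{\eta D^2d}{\epsilon\log^2d},$$
even if all $m$ pairs are labeled.

### 3.3 Proof Overview of Theorem 3.1

We do not require $\hat g\le g^*$ everywhere. The sub-optimality is bounded by the $\pi^*$-average of a function of $\hat g-g^*$ that grows exponentially for positive errors. Since $\pi^*$ does not depend on the data, an exponential moment bound at each single $x$ suffices. The restriction $\lambda_x\ge2\eta$ provides it, and adds a term of order $\eta\|\delta_x\|_{\mathcal G}^2/n$ to the penalty. Entropy enters only in comparing $\|\cdot\|_\mu$ with $\|\cdot\|$.

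## 4 Conclusion and Future Work

Given the context distribution, coverage and class complexity enter the minimax sample complexity as $D^2_{\pi^*}+\kappa_{\pi^*}\log(\mathcal M/\delta)$. Without it, a product with the entropy returns, but as a requirement on unlabeled contexts.

Algorithm 1 is a statistical construction, and we do not know an efficient implementation. Algorithm 2 is built from concave maximizations when $\mathcal G$ is convex, but its bound has $D^2_{\pi^*}$ in place of $\kappa_{\pi^*}$. Preference feedback also remains open, because Lemma 2.3 needs the mean observation to be linear in the reward.

## A Missing Proofs from Section 2

Standard facts (F1)–(F5) are collected in Appendix C.

### A.1 Proof of Lemma 2.3

Fix $i,j$. The maximizer exists by compactness and dominated convergence. Define the linear functional $T(f)=\lambda\ell[f]-\frac n8\langle w,f\rangle_\mu$. First-order optimality gives
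$$T(g-g_+)\le0\quad(g\in\mathcal G_i),\qquad T(h-g_-)\ge0\quad(h\in\mathcal G_j).\tag{2}$$

Let $Y_l=w(x_l)(r_l-\bar g(x_l))/8$. Given the pairs $x_l$, the $Y_l$ are independent, and the conditional mean of $e^{\pm Y_l}$ is at most $e^{y(x_l)}$, where
$$y=\pm w(g^*-\bar g)/8+w^2/128.$$
Since $|y|\le17|w|/128\le1$,
$$e^y\le1+y+y^2\le1\pm w(g^*-\bar g)/8+7w^2/256.$$
Also $\frac n8|\langle w,g^*-g^\circ\rangle_\mu|\le\frac{\sqrt n}8\|w\|_\mu\le\frac n{256}\|w\|_\mu^2+1$. The product condition, applied to $F=e^y$, now gives
$$\log\mathbb E\,e^{\pm\lambda(\hat\ell_{ij}-\ell[g^\circ])}\le\pm T(\bar g-g^\circ)+\tfrac n{32}\|w\|_\mu^2+1.$$

Note that $\bar g=g_-+w/2=g_+-w/2$. By (2), $T(\bar g-g^\circ)\le T(w)/2$ if $j=i^*$, and $-T(\bar g-g^\circ)\le T(w)/2$ if $i=i^*$. Moreover,
$$T(w)/2+\tfrac n{32}\|w\|^2_\mu=\Psi(g_+,g_-)/2\le V/2.$$
Since $\min_j\hat\ell_{i^*j}\le\mathsf{Est}_I\le\max_i\hat\ell_{ii^*}$,
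$$e^{\lambda|\mathsf{Est}_I-\ell[g^\circ]|}\le\sum_{i\in I}e^{\lambda(\hat\ell_{ii^*}-\ell[g^\circ])}+\sum_{j\in I}e^{-\lambda(\hat\ell_{i^*j}-\ell[g^\circ])}.$$
Each term has mean at most $e^{1+V/2}$, which proves the first claim.

For $\mu=\nu$, the product condition follows from independence, and $V\le\sup_{y\ge0}\{\lambda\|\ell\|_{\mathcal F}\,y-ny^2/16\}=4\lambda^2\|\ell\|_{\mathcal F}^2/n$. ∎

### A.2 Proof of Theorem 2.4

Write $R=\mathrm{SubOpt}(\pi)$ and $R'=\mathrm{SubOpt}(\pi')$.

**Step 1: winners are good.** Suppose that for all $\pi,\pi'\in\mathcal P$,
$$|\hat A(\pi,\pi')-(\pi-\pi')[g^*]|\le(R+R')/4+\epsilon/20.\tag{3}$$
Then $\hat\Delta(\pi,\pi')$ estimates $R'-R$ with the same error. Let a winner $\hat\pi$ have sub-optimality $\hat R$, and let $\pi_0\in\mathcal P$ have sub-optimality $R_0$. Then
$$\tfrac34\hat R-\tfrac54R_0-\tfrac\epsilon{20}\le\hat\Delta(\pi_0,\hat\pi)\le\sup_\pi\hat\Delta(\pi,\pi_0)+\tfrac\epsilon{20}\le\tfrac54R_0+\tfrac\epsilon{10}.$$
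Hence
$$\hat R\le\tfrac{10}3R_0+\epsilon/5.\tag{4}$$

**Step 2: good policies are close.** Suppose $\kappa_\pi,\kappa_{\pi'}\le\bar\kappa$. Let $B=\|\pi-\pi'\|_{\mathcal G}$, and let $\mathsf h$ be the Hellinger distance between $\pi$ and $\pi'$. For $w\in\mathcal G-\mathcal G$, Cauchy–Schwarz gives
$$|(\pi-\pi')[w]|\le\mathsf h\big(\sqrt{\pi[w^2]}+\sqrt{\pi'[w^2]}\big)\le2\mathsf h\sqrt{\bar\kappa}\,\|w\|.$$
By (F2), (1) and the triangle inequality through $\pi^*$, we have $\mathsf h^2\le2\min\{1,\eta(R+R')\}$. Whichever term attains the maximum in $\bar\kappa$, it follows that
$$B^2\le8\bar\kappa\min\{1,\eta(R+R')\}\le8\cdot10^{-5}\,\frac{n\epsilon}L(R+R'+\epsilon).$$
Define
$$E(\pi,\pi')=\frac{2\lambda_0B^2}n+\frac L{\lambda_0}+\frac B{\sqrt n}.$$
Its last term bounds $|(\pi-\pi')[g^\circ-g^*]|$. Using $B/\sqrt n\le\lambda_0B^2/n+L/\lambda_0$, we get
$$E(\pi,\pi')\le0.024(R+R')+0.044\epsilon.\tag{5}$$

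**Step 3: the first round.** Let $\mathcal F=\mathcal G_{i^*}$. The set $\mathcal F-\mathcal F$ is convex and symmetric, so its nonnegative multiples form a linear subspace of $L_2(\nu)$. Thus $\|\cdot\|_{\mathcal F}$ is the norm of the dual of that subspace, which is a Hilbert space.

For $\pi\in\Pi_{i^*}$ and $x\sim\pi$, the functional $\delta_x$ is a random element of this space with mean $\pi$ and second moment at most $\bar D^2$. Let $\pi,\pi'\in\Pi_{i^*}$ and $Q=\pi^{\otimes k}\otimes\pi'^{\otimes k}$. Independence and Jensen's inequality give
$$\mathbb E_Q\|\ell_z\|_{\mathcal F}^2\le\|\pi-\pi'\|_{\mathcal F}^2+2\bar D^2/k,\qquad\|\pi-\pi'\|_{\mathcal F}^2\le\min\{B^2,4\bar D^2\}.\tag{6}$$

Let $Q^*=(\pi^*)^{\otimes2k}$ and
$$G(z)=\lambda_1\big|\mathsf{Est}_{\{i^*\}}(\ell_z,\lambda_1)-\ell_z[g^\circ]\big|-2\lambda_1^2\|\ell_z\|_{\mathcal F}^2/n.$$
For fixed data, $G$ is bounded above. For each $z$ in the support of $Q^*$, Lemma 2.3 gives $\mathbb Ee^{G(z)}\le2e$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
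$$\mathbb E_{Q^*}e^G\le4e/\delta\le e^L.$$
On this event, (F1) and (1) give $\mathbb E_QG\le k\eta(R+R')+L$ for all $\pi,\pi'\in\Pi_{i^*}$ simultaneously.

Now use $\mathbb E_Q\ell_z=\pi-\pi'$, the bounds (6), and $\lambda_0\le\lambda_1=8\eta k\le\lambda_0+8\eta$:
$$|\hat A(\pi,\pi')-(\pi-\pi')[g^\circ]|\le\frac{R+R'}8+\frac L{\lambda_0}+\frac{2\lambda_0B^2}n+\frac{64\eta\bar D^2}n+\frac{32\eta\bar D^2}n.$$
The error relative to $g^*$ is therefore at most $(R+R')/8+E(\pi,\pi')+0.001\epsilon$. By (5), condition (3) holds on $\Pi_{i^*}$.

The assumption on $n$ ensures $\pi^*\in\Pi_{i^*}$. So (4) gives $\mathrm{SubOpt}(\pi_{i^*})\le\epsilon/5$.

**Step 4: the second round.** Condition on the first batch. For each ordered pair of candidates, Lemma 2.3 and Markov's inequality give
$$|\hat A(\pi,\pi')-(\pi-\pi')[g^\circ]|\le2\lambda_0B^2/n+L/\lambda_0$$
except with probability $2eMe^{-L}$. There are at most $M^2$ pairs, so the total failure probability is at most $\delta/2$. Otherwise all errors relative to $g^*$ are at most $E(\pi,\pi')$, and (3) follows from (5).

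Applying (4) with $\pi_0=\pi_{i^*}$, the output has sub-optimality at most $\frac23\epsilon+\frac15\epsilon<\epsilon$. ∎

### A.3 Proof of Theorem 2.6

Set $\Delta=\max\{\sqrt{200\epsilon/\eta},200\epsilon\}$ and $t=\eta\Delta$. The hypotheses imply $\eta>4$, so
$$\Delta\le1/4,\qquad\min\{t^2,t\}=200\eta\epsilon.$$
It suffices to prove each term of the bound separately.

**The term $\eta D^2/\epsilon$.** Take $S=\lfloor D^2/10\rfloor$ equally likely contexts and $K=\lfloor e^{t/2}\rfloor+1$. The actions are *targets* $j\in[K]$ and *probes* $z\in\{\pm1\}^K$. The reference policy gives mass $1/2$ to each group, uniformly within the group. The convex class consists of
$$g_\theta(s,j)=\tfrac12+\theta_{s,j},\qquad g_\theta(s,z)=\tfrac14+\langle\theta_s,z\rangle,\qquad\|\theta_s\|_1\le\tfrac14.$$
The true parameter is $\theta_s=\Delta e_{j_s}$, with the $j_s$ independent and uniform on $[K]$.

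When $j_s=j$, denote the optimal action distribution by $p_j$. Up to normalization, it gives weight $e^t$ to target $j$, weight 1 to each other target, and weight $K2^{-K}e^{-\eta/4+tz_j}$ to probe $z$. The probes have total weight $W_0=Ke^{-\eta/4}\cosh t\le K$, since $t\le\eta/4$. Their total probability is at most $Ke^{-t}\le4/K$.

*Coverage.* Let $w=g_\theta-g_{\theta'}$ and $v=\theta-\theta'$. Then
$$\|w\|^2\ge\frac1{2S}\sum_s\|v_s\|_2^2,\qquad w(s,j)^2\le\|v_s\|_2^2,\qquad w(s,z)^2\le K\|v_s\|_2^2.$$
Hence $\kappa_{\pi^*}\le2(1+4)\le\kappa$ and $D^2_{\pi^*}\le2S(1+4)\le D^2$.

*Separation.* Put $W=K-2+W_0\le2e^{t/2}$. For $j\ne j'$, using $\cosh^2(t/2)\le\cosh t$,
$$\Big(\sum_a\sqrt{p_j(a)p_{j'}(a)}\Big)^{-1}\ge\frac{e^t+1+W}{2e^{t/2}+W}\ge1+\frac{(e^{t/2}-1)^2}{4e^{t/2}}=\cosh^2(t/4).$$
By (F3), every distribution $p$ satisfies
$$\mathsf{KL}(p\|p_j)+\mathsf{KL}(p\|p_{j'})\ge4\log\cosh(t/4)\ge20\eta\epsilon.$$
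So for a fixed policy and context, at most one index $j$ gives KL divergence below $10\eta\epsilon$. If the policy is $\epsilon$-optimal, $j_s$ must be that index in at least $0.9S$ contexts. Under the prior, this has probability at most
$$\mathbb P\big(\mathrm{Bin}(S,1/K)\ge0.9S\big)\le\min\{1/2,K^{-0.4S}\}.$$
The first bound follows by comparison with $\mathrm{Bin}(S,1/2)$. The second is Chernoff's bound with the inequality in (F4).

*Information.* Each data law has KL divergence at most $n\Delta^2/2$ from the law with $\theta=0$. By (F4),
$$n\Delta^2/2\ge0.16S\log K\ge0.08S\max\{1,t\}.$$
Since $\max\{1,t\}/\Delta^2=\eta/(200\epsilon)$, we get $n\gtrsim\eta D^2/\epsilon$.

**The term with $\log(M/\delta)$.** We use the two-action construction of Zhao et al. (2026) with a different class. Let $M'=\max\{M,2\}$. Contexts $s$ are uniform on $\{\pm1\}^{M'}$, the actions are $\{0,1\}$, and $\pi^{\rm ref}(1|s)=1/\kappa$. For $j\in[M']$, let
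$$g_j(s,1)=\tfrac12+\Delta s_j,\qquad g_j(s,0)=\tfrac12-\eta^{-1}\log(\kappa-1).$$
Under $g_j$, the optimal log-odds of action 1 are $ts_j$, so this action has overall probability $1/2$. For $j\ne j'$ we have $\|g_j-g_{j'}\|^2=2\Delta^2/\kappa$. Hence $\|\delta_{(s,1)}\|_{\mathcal G}^2\le2\kappa$ and $\|\delta_{(s,0)}\|_{\mathcal G}=0$, which gives
$$\kappa_{\pi^*}\le D^2_{\pi^*}\le\kappa\le D^2.$$
This holds both for the finite class and for the segment joining $g_1$ and $g_2$.

For $j\ne j'$, on half of the contexts the two optimal action distributions $p,q$ satisfy $\sum\sqrt{pq}=1/\cosh(t/2)$. By (F3), the sub-optimalities of any policy under $g_j$ and $g_{j'}$ sum to at least $\eta^{-1}\log\cosh(t/2)\ge20\epsilon$. So no policy is $\epsilon$-optimal for two indices.

If $M\ge2$, apply (F4) to the finite class, with $q=1/M$ and the reference law obtained by setting $\Delta=0$. This gives $n\Delta^2/(2\kappa)\ge0.4\log M$.

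For any $M$, the segment is an admissible class. The testing bound in (F2) gives $n\Delta^2/\kappa\ge\log(1/(4\delta))\gtrsim\log(1/\delta)$.

Finally, $\Delta^{-2}\gtrsim\min\{\eta/\epsilon,\epsilon^{-2}\}$. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Theorem 3.1

Let $\psi(y)=e^y-1-y$ and $\omega(y)=\min\{\eta y^2,y\}$. For $a\ge1$ and $y\ge0$, we have $\omega(ay)\le a^2\omega(y)$. Pairs at which all of $\mathcal G$ agrees contribute nothing below and are ignored.

**Step 1: pointwise moments.** Condition on $\mu$. The labeled pairs are then sampled without replacement from the $m$ pairs, so Maclaurin's inequality gives the product condition of Lemma 2.3.

Let $\xi(x)=\mathsf{Est}_{[M]}(\delta_x,\lambda_x)-g^*(x)$. The definition of $V_x$ gives $\lambda_x|g^\circ(x)-g^*(x)|\le V_x(\lambda_x)+1/16$. Therefore $\mathbb Ee^{\lambda_x|\xi(x)|}\le6Me^{2V_x(\lambda_x)}$, and
$$Z(x):=e^{\lambda_x(|\xi(x)|-\Gamma(x))}\quad\text{satisfies}\quad\mathbb EZ(x)\le\delta/2.\tag{7}$$

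**Step 2: a deterministic bound.** Let $u=\hat g-g^*$. We claim that, pointwise,
$$\eta^{-1}\psi(2\eta u)\le8\omega(\Gamma)(1+Z).\tag{8}$$
Clipping places $u$ between 0 and $v=\xi-\Gamma$, so it suffices to bound $\psi(2\eta v)$. Recall that $\lambda_x\ge2\eta$ and $\lambda_x\Gamma\ge1$.

If $v\ge0$, the power series gives $\psi(2\eta v)\le(2\eta/\lambda_x)^2Z$. The claim follows because $\eta/\lambda_x^2=\omega(1/\lambda_x)\le\omega(\Gamma)$.

If $v<0$, then $\eta^{-1}\psi(2\eta v)\le2\omega(|v|)$. With $y=\max\{0,\log Z\}$, we have $|v|\le(2+y)\Gamma$ and $(2+y)^2\le4e^y\le4(1+Z)$. This proves (8).

**Step 3: sub-optimality.** The policy $\hat\pi$ is optimal for the reward $\hat g$. Together with (F1) and (1), this gives
$$\mathrm{SubOpt}(\hat\pi)\le(\hat\pi-\pi^*)[u]\le\tfrac12\mathrm{SubOpt}(\hat\pi)+\tfrac1{2\eta}\log\pi^*[e^{2\eta u}]-\pi^*[u].$$
Using $\log y\le y-1$,
$$\mathrm{SubOpt}(\hat\pi)\le\eta^{-1}\pi^*[\psi(2\eta u)].\tag{9}$$
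Given $\mu$, the function $\Gamma$ is deterministic. By (7) and Markov's inequality, $\pi^*[\omega(\Gamma)Z]\le\pi^*[\omega(\Gamma)]$ with probability at least $1-\delta/2$. On this event, (8) and (9) give
$$\mathrm{SubOpt}(\hat\pi)\le16\pi^*[\omega(\Gamma)].$$

**Step 4: the penalty.** Suppose that
$$\|g-h\|\le\sqrt2\|g-h\|_\mu+\zeta\quad\text{for all }g,h\in\mathcal G.\tag{10}$$
Write $D_x=\|\delta_x\|_{\mathcal G}$, which is finite on the support of $\nu$. Then $V_x(\lambda)\le\lambda D_x\zeta+8\lambda^2D_x^2/n$. Taking $\lambda=2\eta+\sqrt{nL}/D_x$ shows that
$$\Gamma(x)\lesssim\eta D_x^2/n+D_x\big(\zeta+\sqrt{L/n}\big).$$
Use $\omega(y)\le y$ when the first term dominates, and $\omega(y)\le\eta y^2$ otherwise. In both cases $\omega(\Gamma(x))\lesssim\eta D_x^2(L/n+\zeta^2)$. Averaging over $\pi^*$ gives the theorem, provided that (10) holds with $\zeta^2\lesssim H/m$ and probability at least $1-\delta/2$.

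**Step 5: comparing norms.** For $\mu=\nu$, take $\zeta=0$.

In general, let $w$ be the difference of two elements of an $m^{-1/2}$-net of size $N$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E\exp\big(m\|w\|^2/2-m\|w\|_\mu^2\big)\le1.$$
With probability at least $1-\delta/2$, all such $w$ therefore satisfy $\|w\|^2\le2\|w\|_\mu^2+2\log(2N^2/\delta)/m$. The triangle inequality gives (10) with $\zeta=\sqrt{2\log(2N^2/\delta)/m}+5/\sqrt m$.

In the linear case, let $\Sigma$ and $\hat\Sigma$ be the second-moment matrices of $\varphi$ under $\nu$ and $\mu$, and let $\tau=16\log(2d/\delta)/m$. It suffices to show $\Sigma\preceq2\hat\Sigma+\tau\mathbf I$, which gives (10) with $\zeta^2=4B^2\tau$. This is trivial if $\tau>1$. Otherwise it follows from (F5) applied to
$$(\Sigma+\tau\mathbf I)^{-1/2}\big(\varphi(x_l)\varphi(x_l)^\top+\tau\mathbf I\big)(\Sigma+\tau\mathbf I)^{-1/2},$$
since these matrices have mean $\mathbf I$ and norm at most $2/\tau$. ∎

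### B.2 Proof of Theorem 3.3

**Parameters.** Let $k=\lceil\log_2(200d)\rceil$ and $U\sim\mathrm{Bin}(2k,1/2)-k$. Then $b:=\mathbb P(U=0)\ge1/(2\sqrt k)$. A finite difference of order $2k$ annihilates polynomials of lower degree, so
$$\mathbb E[(-1)^UU^{2h}]=0\qquad(0\le h<k).\tag{11}$$
Set $\Delta^2=200\epsilon/\eta$, $C=D^2d$ and $p=2048k\Delta^2/C$. For small enough $c$, the hypotheses give $\eta\Delta\le1$, $2\Delta/b\le1/2$ and $dpk^2\le1$.

**Instances.** The contexts are $\{0,\dots,d\}$, the actions are $\{0,1\}$, and the noise is standard Gaussian. Let $\pi^{\rm ref}(1|0)=1/C$ and $\pi^{\rm ref}(1|j)=1/2$ for $j\ge1$. For $u\in[-1,1]^d$ with coordinate mean $\bar u$, define
$$g_u(0,1)=\tfrac12+\tfrac{2\Delta}b\bar u,\quad g_u(0,0)=\tfrac12-\tfrac{\log(C-1)}\eta,\quad g_u(j,1)=\tfrac{1+u_j}4,\quad g_u(j,0)=1.$$
These functions form a convex class of affine dimension $d$.

Given a sign $\sigma$, draw independent copies $U_1,\dots,U_d$ of $U$ and set
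$$u_j=-\sigma(-1)^{U_j}\mathbf 1\{U_j\ne0\},\qquad q_j=p\max\{U_j^2,1\},\qquad q_0=1,\qquad\rho\propto q.$$
Then $\rho(0)\ge1/2$ and $\nu(j,1)\ge p/4$.

**Coverage.** We have $\|g_u-g_{u'}\|^2\ge\frac p{64}\|u-u'\|_2^2\ge\frac{pd}{64}(\bar u-\bar u')^2$. Hence
$$\|\delta_{(0,1)}\|_{\mathcal G}^2\le\frac{256\Delta^2}{b^2pd}\le D^2/2.$$
For $j\ge1$, $\|\delta_{(j,1)}\|^2_{\mathcal G}\le2/\rho(j)$ and $\pi^*(1|j)\le e^{-\eta/2}\le1/d$. The reward of action 0 is known. So every instance has $D^2_{\pi^*}\le D^2/2+2\le D^2$.

**The sign cannot be tested.** Let $T=1/(4ekp)$ and $y=Tp$. Consider the experiment that independently draws $\mathrm{Poisson}(Tq_j)$ labeled samples at each context $j$.

For $j\ge1$, the observations can be simulated from the count together with $u_j$, where $u_j$ is revealed only if the count is positive. Under the two signs, the laws of this information are at total variation distance
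$$\sum_{r\ge1}\Big|\mathbb E\Big[(-1)^Ue^{-yU^2}\frac{(yU^2)^r}{r!}\Big]\Big|\le\sum_{h\ge k}\frac{(2yk^2)^h}{h!}\le2^{1-k}.$$
The first inequality expands the exponential and uses (11). The second uses $h!\ge(h/e)^h$. These $d$ contexts are independent, so together they contribute at most $0.01$.

For every instance, the data at context 0 have KL divergence at most
$$\frac T{2C}\Big(\frac{2\Delta}b\Big)^2\le\frac1{1024ek}$$
from their law when $\bar u=0$. By Pinsker's inequality, substituting that fixed law changes each experiment by at most $0.015$. The two experiments are thus at total variation distance at most $0.04$.

**A good policy would test the sign.** By (11), $\mathbb Eu_j=\sigma b$. Chebyshev's inequality gives $\sigma\bar u\ge b/2$ except with probability $16k/d$, which is at most $0.01$ for large $d_0$.

On this event, the optimal log-odds at context 0 have sign $\sigma$ and magnitude at least $\eta\Delta$. By (F3), any policy with $\sigma(\pi(1|0)-1/2)\le0$ has sub-optimality at least
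$$\frac1{2\eta}\log\cosh(\eta\Delta/2)\ge10\epsilon.$$

Suppose $m\le T/2$. Since $T\ge dk/(4e)$ is large, the Poisson experiment has at least $m$ samples with probability $0.99$. Given the instance and their number, the shuffled samples are i.i.d. from that instance. Running the algorithm on $m$ of them identifies $\sigma$ with error at most $0.12$ under each sign. This contradicts the total variation bound. Hence
$$m>T/2\gtrsim\frac{\eta D^2d}{\epsilon\log^2d}.\qquad∎$$

## C Auxiliary Lemmas

**(F1) Donsker–Varadhan.** If $G$ is bounded above, then $\mathbb E_QG\le\mathsf{KL}(Q\|P)+\log\mathbb E_Pe^G$.

**(F2) Hellinger distance and testing.** The squared Hellinger distance satisfies $\mathsf h^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2\le\min\{2,\mathsf{KL}(P\|Q)\}$. For every event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathsf{KL}(P\|Q)}$ (Bretagnolle–Huber).

**(F3) Separation.** For distributions $p,q,q'$,
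$$\mathsf{KL}(p\|q)+\mathsf{KL}(p\|q')\ge-2\log\sum\sqrt{qq'}.$$
Indeed, the difference is twice the KL divergence from $p$ to the normalization of $\sqrt{qq'}$.

Also, $\log\cosh y\ge0.4\min\{y^2,y\}$ for $y\ge0$. This holds because $\log\cosh1>0.4$, the ratio $(\log\cosh y)/y^2$ decreases, and $(\log\cosh y)/y$ increases.

**(F4) Fano.** Let $\mathsf{kl}$ be the binary KL divergence. For $q\le1/2$,
$$\mathsf{kl}(0.9\|q)\ge0.9\log(1/q)-0.33\ge0.4\log(1/q).$$
Suppose every fixed policy is $\epsilon$-optimal with probability at most $q\le1/2$ under a prior on instances $v$. If an algorithm succeeds with probability $0.9$ on each instance, then for any reference data law $P_0$,
$$\mathbb E_v\mathsf{KL}(P_v\|P_0)\ge0.4\log(1/q).$$
This is data processing for the success event, whose probability is at most $q$ when the data come from $P_0$ independently of $v$.

**(F5) Matrix Chernoff (Tropp, 2012).** Let $Y_1,\dots,Y_m$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $\mathbf I$ and norm at most $\beta$. Then $m^{-1}\sum_lY_l\succeq\mathbf I/2$ with probability at least $1-de^{-m/(8\beta)}$.
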